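# Iterated Kernel Estimation of Steady-State Sensitivities When Pathwise Derivatives Explode

Claude

*Autonomous unpublished manuscript*

**Abstract:** The theory of kernel estimators of steady-state quantile sensitivities requires a stable pathwise derivative. Even in a rapidly mixing system, this derivative may grow exponentially. We show that stability is unnecessary for Markov simulations that have Lipschitz steps, mix geometrically, have a transition law that is Lipschitz in total variation, and can be restarted from a perturbed state. No density needs to be known. Under regularity conditions on the output near the quantile, an iterated kernel estimator is asymptotically normal and has the same optimal rate as for independent observations, namely $n^{-2/5}$ with two derivatives. For expectations of bounded, Lipschitz, differentiable costs, its error is at most $n^{-1/2}\exp\{O(\sqrt{\log n})\}$. When the steps may be sufficiently expanding, we prove two minimax lower bounds: a factor of this form is unavoidable, and no estimator of the quantile sensitivity based on one unperturbed run attains $n^{-2/5}$.

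**Keywords:** quantile; sensitivity analysis; kernel method; steady-state simulation; minimax rate

## 1. INTRODUCTION

Service targets and risk limits are often stated as quantiles of a long-run distribution. To design a system around such a target, one needs the derivative of the quantile with respect to the design parameters. Automatic differentiation supplies derivatives of simulated paths, even for programs whose transition densities nobody can write down. It is therefore natural to ask when these derivatives suffice.

Hong [1] expressed the quantile sensitivity of an output $L$ as $E[D\mid L=q_\alpha]$, where $D$ is the pathwise derivative. Liu and Hong [2] estimated this conditional expectation with a kernel and obtained the rate $n^{-2/5}$ for both terminating and steady-state simulations. Jiang and Fu [3] studied further pathwise estimators for regenerative and mixing sequences. Conditional Monte Carlo and generalized likelihood ratio estimators can converge faster, but they use the input distributions and the structure of the model [4, 5].

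The steady-state central limit theorem of [2] assumes that the pairs $(L_i,D_i)$ are stationary and mixing, and that $D_i$ has more than two moments. Mixing of the system does not imply this. The derivative obeys a linear recursion driven by the Jacobians of the steps. That recursion is stable for contracting systems [6], but otherwise it may explode. The difficulty is familiar in climate modeling [7] and in machine learning, where it is called the curse of chaos [8, 9].

Several remedies are known. One may differentiate only the last $k$ steps [7]. If the system mixes at rate $\rho^k$ and derivatives grow like $M^k$, balancing bias and variance gives the rate $n^{-\log(1/\rho)/[2\log(M/\rho)]}$, whose exponent can be arbitrarily small; see Chandramoorthy et al. [10]. Likelihood ratio methods [11, 12], and their combinations with pathwise derivatives [8, 13, 14], avoid the explosion but need the law of the noise and the way it enters. One may add artificial noise with a known law, as in Ni [15], but this changes the system being differentiated. Methods for deterministic chaos, reviewed in [14], rely on hyperbolicity. Finite differences between independent runs need additional smoothness in the parameter.

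In this article, we show that the bias caused by artificial noise can be removed almost for free. We consider geometrically mixing simulations with Lipschitz steps and an unknown transition law that is Lipschitz in total variation. We smooth the state with a kernel, carry the smoothing error forward by one pathwise step, and smooth that error again. Each repetition multiplies the bound on the bias by a constant times a bandwidth of our choice, while the sampling weight grows only by a fixed factor. To our knowledge, no earlier estimator for this class has a rate exponent that is independent of the instability.

We obtain three results, in which $n$ counts simulated steps and $M$ bounds the root mean square Lipschitz constant of one step.

1. If the output is regular of order $s$ near the quantile, the quantile sensitivity can be estimated at the minimax rate $n^{-s/(2s+1)}$ for every $M$. A continuity condition on the variance also gives a central limit theorem and confidence intervals (Theorem 1).
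2. For a bounded, Lipschitz, differentiable cost, the sensitivity of the steady-state expectation can be estimated with error $n^{-1/2}\exp\{\sqrt{\log(2M)\log n}\}$, up to a power of $\log n$ (Theorem 2). For integers $M>\pi/(2\rho)$, a factor $\exp\{\kappa\sqrt{\log n}\}$ with $\kappa>0$ is necessary in the minimax sense (Theorem 3). The gap between the two constants in the exponent vanishes as $M\to\infty$.
3. Intervening in the simulation is necessary. From one unperturbed run, even with all its states and Jacobians, the minimax exponent for quantile sensitivities tends to zero as $M\to\infty$ (Theorem 4).

Smoothing a residual repeatedly is Tukey's twicing [16], and our operator expansion resembles the parametrix method [17]. The proof of Theorem 3 borrows from the theory of broadcasting on trees [18, 19].

Section 2 describes the model, and Section 3 constructs the iterated kernel correction. Sections 4 and 5 apply it to quantiles and expectations. Section 6 gives the lower bounds, and Section 7 concludes. Two auxiliary lemmas are proved in the Appendix.

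## 2. BACKGROUND

Consider a simulation
$$X_i=F_i(X_{i-1},\theta),\qquad i=1,2,\ldots,$$
where the $F_i$ are i.i.d., jointly measurable random maps, $\theta$ lies in an open interval $\Theta$, and a starting state $x_0$ is given. A state $x=(e,y)$ consists of a mode $e$ from a countable set and a vector $y\in\mathbb R^d$. Many models have only one mode. We write $x+z=(e,y+z)$ and take gradients with respect to $y$. The distance $|x-\bar x|$ is Euclidean within a mode and infinite between modes. We denote the supremum norm of $f$ by $\|f\|$ and its Lipschitz constant by $\mathrm{Lip}(f)$.

Let $P_\theta f(x)=E[f(F_1(x,\theta))]$. We make the following assumptions for all $\theta\in\Theta$, with constants $M\ge1$, $C\ge2$ and $\rho\in(0,1)$.

**ASSUMPTION 1:** For each $x$, the map $F_i$ is differentiable at $(x,\theta)$ with probability 1. There is a random variable $Y_i\ge1$, determined by $F_i$, such that $E[Y_i^2]\le M^2$ and
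$$|F_i(x,\theta)-F_i(\bar x,\bar\theta)|\le Y_i\,(|x-\bar x|+|\theta-\bar\theta|)\quad\text{for all }x,\bar x,\theta,\bar\theta.$$

**ASSUMPTION 2:** The chain has a stationary law $\nu_\theta$. There is a function $V\ge1$, not depending on $\theta$, such that $V(x_0)\le C$, $\nu_\theta V\le C$, $P_\theta V\le CV$, and
$$|P_\theta^tf(x)-\nu_\theta f|\le C\rho^tV(x)\|f\|$$
for all $x$, all $t\ge0$ and all bounded measurable $f$.

**ASSUMPTION 3:** $\mathrm{Lip}(P_\theta f)\le C\|f\|$ for all bounded measurable $f$.

**REMARK 1:** Assumption 1 is a one-step version of the Lipschitz condition in [1, 2]. It implies that the next mode does not depend on $y$ or $\theta$. Assumption 2 is geometric ergodicity [20], and the case $V\equiv1$ corresponds to $\phi$-mixing. Assumption 3 says that the law of the next state is Lipschitz in the current state, in total variation. If this holds only after a fixed number of steps, those steps may be treated as one, with different constants.

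For instance, the sojourn times of a stable $M/M/1$ queue satisfy these assumptions, with an exponential $V$ and a small interval $\Theta$ of mean service times. For an unstable derivative, let $\Lambda(z)$ be the distance from $z$ to $2\pi\mathbb Z$, and take
$$X_i=\Lambda(3X_{i-1}+\theta+Z_i)$$
with standard normal $Z_i$. The assumptions hold with $V\equiv1$. However, the pathwise derivative satisfies $|X_1'|=1$ and $|X_i'|\ge3|X_{i-1}'|-1$, so $|X_i'|\ge3^{i-1}/2$.

We treat the simulator as a black box. A *query* specifies an index $i$, a state $x$ and a parameter $\theta$. It returns $F_i(x,\theta)$ and, when they exist, the derivatives $A=\partial_yF_i$ and $B=\partial_\theta F_i$ at that point. Queries allow restarts, splitting, finite differences and common random numbers. They do not reveal the random inputs inside $F_i$ or their densities. Our estimators use a new index at every query and never change $\theta$.

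Fix $\theta_0\in\Theta$, and write $P=P_{\theta_0}$ and $\nu=\nu_{\theta_0}$. Let $\mathcal G$ be the class of bounded, Lipschitz, everywhere differentiable functions. By Assumption 1 and dominated convergence, $P$ maps $\mathcal G$ into itself, and
$$\nabla Pf(x)\cdot v=E[\nabla f(F_1(x,\theta_0))\cdot Av].\tag{1}$$
Let $A_i,B_i$ be the derivatives of step $i$ along a run at $\theta_0$. The pathwise derivative through the last $k+1$ steps is
$$\Delta_i=B_i+A_iB_{i-1}+\cdots+A_i\cdots A_{i-k+1}B_{i-k}.$$
For a stationary run and $f\in\mathcal G$, define $\Gamma(f)=E[\nabla f(X_1)\cdot B_1]$. Then $|\Gamma(f)|\le M\,\mathrm{Lip}(f)$, and Eq. (1) gives
$$E[\nabla f(X_i)\cdot\Delta_i]=\sum_{t=0}^k\Gamma(P^tf).\tag{2}$$

The next lemma is a linear response formula of a standard type [21, 22]. We prove it in the Appendix because we need a tail bound that does not involve $\mathrm{Lip}(f)$. Throughout, $c$ denotes a positive constant that may change from line to line. Unless stated otherwise, it depends only on $M$, $C$ and $\rho$.

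**LEMMA 1:** Under Assumptions 1–3, for every $f\in\mathcal G$, the derivative $J(f)$ of $\nu_\theta f$ at $\theta_0$ exists and equals $\sum_{t\ge0}\Gamma(P^tf)$. Moreover, $|\Gamma(P^tf)|\le c\rho^{t/3}\|f\|$ for $t\ge2$.

## 3. THE ITERATED KERNEL CORRECTION

By Eq. (2), the truncated derivative accounts for the terms $t\le k$ of $J(f)$. In this section, we estimate the remaining terms without differentiating through more than $k+1$ steps.

### 3.1. The Expansion

Fix $k\ge1$ and bandwidths $h_1,\ldots,h_k>0$. With $Z$ standard normal in $\mathbb R^d$, let
$$S_jf(x)=E[f(x+h_jZ)],\qquad R_j=P(I-S_j).$$
Both operators map $\mathcal G$ into itself. For $f\in\mathcal G$,
$$\nabla S_jf(x)\cdot v=E[\nabla f(x+h_jZ)\cdot v]=E\Big[f(x+h_jZ)\,\frac{Z\cdot v}{h_j}\Big].\tag{3}$$
Substituting $P=PS_j+R_j$ successively for $j=1,\ldots,k$ yields
$$P^{k+1}=\sum_{j=1}^kR_1\cdots R_{j-1}\,PS_j\,P^{k+1-j}+R_1\cdots R_k\,P.\tag{4}$$

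Every term of the sum contains a smoothing operator $S_j$. Pathwise differentiation can stop there, because the last expression in Eq. (3) involves no derivative of $f$. The remainder is small because Assumption 3 gives
$$\mathrm{Lip}(R_jf)\le C\|f-S_jf\|\le C\sqrt d\,h_j\,\mathrm{Lip}(f).\tag{5}$$
Thus the system's own noise makes $R_j$ a strong contraction when $h_j$ is small, although we never evaluate the law of that noise.

### 3.2. Simulating the Expansion

Fix $f\in\mathcal G$ and an integer $T\ge1$. A *probe of depth* $j\le k$ is the following experiment. All its steps, coins and standard normal vectors $Z_i$ are independent.

*Step 1.* Run $T$ warm-up steps from $x_0$, and then one more step. Let $x$ be the resulting state, and let $v$ be the derivative $B$ of the last step.

*Step 2.* For $i=1,\ldots,j$, take one step from $x$, replace $x$ by the new state, and replace $v$ by $Av$. After each of these steps except the last, toss a fair coin. On heads, replace $(x,v)$ by $(x,2v)$. On tails, replace it by $(x+h_iZ_i,-2v)$.

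*Step 3.* Run $k-j+T$ steps from $x+h_jZ_j$. Return $W_j$, the sum of $f$ over the last $T$ states multiplied by $Z_j\cdot v/h_j$.

Let $W(f)=W_1+\cdots+W_k$. It costs $k(2T+k+1)$ queries.

**LEMMA 2:** Let Assumptions 1–3 hold, and put $\Sigma=\sum_{j=1}^k(2M)^j/h_j$. Then, for $f\in\mathcal G$,
$$\big(E[W(f)^2]\big)^{1/2}\le MT\Sigma\|f\|,\tag{6}$$
$$\Big|J(f)-\sum_{t=0}^k\Gamma(P^tf)-E[W(f)]\Big|\le c\|f\|\Big[T\prod_{j=1}^k\big(C\sqrt d\,h_j\big)+(1+T\Sigma)\rho^{T/3}\Big].\tag{7}$$

**PROOF:** After Step 2, $|v|$ is at most $2^{j-1}$ times a product of $j+1$ independent copies of $Y_1$. Also, $Z_j$ is independent of $v$. Hence
$$(E[W_j^2])^{1/2}\le T\|f\|\,2^{j-1}M^{j+1}/h_j,$$
which gives Eq. (6). The same bound holds conditionally on the state at the end of the warm-up. By Assumption 2, replacing that state by a draw from $\nu$ changes $E[W(f)]$ by at most $C^2\rho^TMT\Sigma\|f\|$. We make this replacement.

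Let $u=\sum_{t=0}^{T-1}P^tf$. Fix $j$, and define $\phi_j=PS_jP^{k+1-j}u$ and $\phi_i=R_i\phi_{i+1}$ for $i<j$. We claim that, given the pair $(x,v)$ entering round $i$ of Step 2, the mean of $W_j$ is $\nabla\phi_i(x)\cdot v$.

Let $(x',v')$ be the pair just after the simulation step of round $i$. If $i=j$, the last expression in Eq. (3) shows that the mean of $W_j$ given $(x',v')$ is $\nabla S_jP^{k+1-j}u(x')\cdot v'$. If $i<j$, backward induction and averaging over the coin show that this mean is
$$\nabla\phi_{i+1}(x')\cdot v'-E[\nabla\phi_{i+1}(x'+h_iZ)\cdot v']=\nabla(I-S_i)\phi_{i+1}(x')\cdot v'.$$
In both cases, Eq. (1) proves the claim. Step 1 then gives $E[W_j]=\Gamma(\phi_1)$.

Applying Eq. (4) to $u$ and summing over $j$, we obtain
$$E[W(f)]=\sum_{t=k+1}^{k+T}\Gamma(P^tf)-\Gamma(R_1\cdots R_kPu).$$
Since $\mathrm{Lip}(Pu)\le CT\|f\|$, Eq. (5) bounds the last term by $MCT\|f\|\prod_j(C\sqrt d\,h_j)$. Lemma 1 bounds the omitted terms $t>k+T$. This proves Eq. (7). □

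Neither bound involves $\mathrm{Lip}(f)$. We may therefore apply the lemma to a function that is close to an indicator.

## 4. QUANTILE SENSITIVITIES

Let the output be $L_i=\ell(X_i)$, where $\ell$ is a known differentiable function. Let $G(t,\theta)=\nu_\theta\{\ell\le t\}$, let $q_\alpha(\theta)$ be the $\alpha$-quantile of this distribution, and write $q=q_\alpha(\theta_0)$. Define
$$g_0(t)=\partial_tG(t,\theta_0),\qquad g_1(t)=-\partial_\theta G(t,\theta_0).$$
These play the roles of $g_0$ and $g_1$ in [2], but their definition does not need a steady-state pathwise derivative. Fix an integer $s\ge2$ and a constant $C_1$, and let $I_0=[q-1/C_1,\,q+1/C_1]$.

**ASSUMPTION 4:** The function $G$ is continuously differentiable near $I_0\times\{\theta_0\}$. On $I_0$, we have $g_0\ge1/C_1$, and the derivatives of $g_0$ and $g_1$ of orders $0,\ldots,s$ are continuous and bounded by $C_1$. Moreover, $\mathrm{Lip}(\ell)\le C_1$, $E[Y_1^4]\le C_1$, and
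$$E\big[Y_1^4\,1\{\ell(F_1(x,\theta_0))\in I\}\big]\le C_1|I|$$
for all states $x$ and all intervals $I\subset I_0$.

By the implicit function theorem, the quantile sensitivity is $q'=q_\alpha'(\theta_0)=g_1(q)/g_0(q)$.

### 4.1. The Estimator

Let $K$ be continuous and supported in $[-1,1]$, with $\int K=1$ and $\int z^rK(z)\,dz=0$ for $1\le r<s$. Let the bandwidth $\delta=\delta_n$ satisfy
$$n\delta^{2s+1}\to b\in[0,\infty),\qquad \inf_n n\delta^3>0.\tag{8}$$
Define
$$K_t(z)=\frac1\delta K\Big(\frac{z-t}\delta\Big),\qquad f_t(x)=\int_{-\infty}^{\ell(x)}K_t(z)\,dz.$$
Then $f_t\in\mathcal G$ and $\|f_t\|\le\int|K|$. We set
$$T=\lceil(\log n)^2\rceil,\qquad k=2s+1,\qquad h_1=\cdots=h_k=n^{-1/(2k+2)}.$$

The estimator has three parts, each using fresh randomness.

- A pilot run of $\lceil n/T\rceil$ observations, after $T$ warm-up steps, gives the sample quantile $\hat q$.
- A main run, after $T+k$ warm-up steps, gives $n$ pairs $(L_i,D_i)$. Here $D_i=\nabla\ell(X_i)\cdot\Delta_i$ is the truncated derivative.
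- Probes give the average $\bar W_n$ of $\lceil n/T^2\rceil$ independent replications of $W(f_{\hat q})$.

The total cost is $(1+o(1))n$ queries. The estimator is
$$\hat q_n'=\frac1{\bar Q_n}\Big[\frac1n\sum_{i=1}^nK_{\hat q}(L_i)D_i+\bar W_n\Big],\qquad \bar Q_n=\frac1n\sum_{i=1}^nK_{\hat q}(L_i),$$
with value 0 if $\bar Q_n=0$. For $s=2$, it has the form of the estimator of [2], with a six-step derivative and one correction term.

### 4.2. Rate of Convergence and Asymptotic Normality

For a stationary run, let
$$\gamma(t)=g_0(t)\,E[(D_i-q')^2\mid L_i=t].$$
In this subsection, constants may also depend on $d$, $s$, $C_1$ and $K$. The word "uniformly" refers to all models satisfying Assumptions 1–4 with the same constants. The following lemma is proved in the Appendix.

**LEMMA 3:** Let Assumptions 1–4 and Eq. (8) hold, and let the main run be stationary. Let $t=t_n$ be deterministic with $|t-q|\le T/\sqrt n$, and put $\xi_i=\sqrt\delta\,K_t(L_i)(D_i-q')$.

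(a) Uniformly, $\mathrm{Var}(\sum_i\xi_i)=O(n)$ and $n^{-1}\sum_iK_t(L_i)-g_0(q)\to0$ in probability.

(b) If $\gamma$ is continuous at $q$ and $\sigma_0^2=\gamma(q)\int K^2$, then $n^{-1/2}\sum_i(\xi_i-E\xi_i)\Rightarrow N(0,\sigma_0^2)$, and $n^{-1}\sum_i\xi_i^2\to\sigma_0^2$ in probability.

**THEOREM 1:** Let Assumptions 1–4 and Eq. (8) hold.

(a) Uniformly, $\hat q_n'-q'=O_p((n\delta)^{-1/2})$. In particular, $\delta=n^{-1/(2s+1)}$ gives the rate $n^{-s/(2s+1)}$.

(b) If $\gamma$ is continuous at $q$, then $\sqrt{n\delta}\,(\hat q_n'-q')\Rightarrow N(\mu,\sigma^2)$, where
$$\mu=\sqrt b\;\frac{g_1^{(s)}(q)-q'g_0^{(s)}(q)}{s!\,g_0(q)}\int z^sK(z)\,dz,\qquad \sigma^2=\frac{\gamma(q)}{g_0(q)^2}\int K^2.$$
In this case, $\sigma^2$ is consistently estimated by
$$\hat\sigma_n^2=\frac{\delta}{n\bar Q_n^2}\sum_{i=1}^nK_{\hat q}(L_i)^2(D_i-\hat q_n')^2.$$

**PROOF:** By Assumption 2, we may take the pilot and main runs to be stationary, at a total variation cost of $c\rho^T$. The empirical distribution function of the pilot run has variance at most $cT/n$ at each point. Chebyshev's inequality at $q\pm T/\sqrt n$ gives
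$$\Pr\{|\hat q-q|>T/\sqrt n\}\le c/T.$$
By conditioning on the pilot run, it suffices to replace $\hat q$ by an arbitrary deterministic sequence $t$ as in Lemma 3.

We have $\nu_\theta f_t=\int K_t(z)[1-G(z,\theta)]\,dz$. Hence $J(f_t)=\int K_tg_1$ for large $n$. Let $\psi=g_1-q'g_0$. Since $\nabla f_t=K_t(\ell)\nabla\ell$, Eq. (2) gives
$$\bar Q_n(\hat q_n'-q')=\frac1{n\sqrt\delta}\sum_{i=1}^n(\xi_i-E\xi_i)+\int K_t\psi+\Big[\bar W_n+\sum_{r=0}^k\Gamma(P^rf_t)-J(f_t)\Big].\tag{9}$$

By Lemma 2, the bracket has root mean square at most $cT^2n^{-k/(2k+2)}$. Because
$$\frac k{2k+2}=\frac{2s+1}{4s+4}>\frac s{2s+1},$$
the bracket is $o_p((n\delta)^{-1/2})$ uniformly.

Next, $\psi(q)=0$, so Taylor's theorem gives $|\int K_t\psi|\le c(T/\sqrt n+\delta^s)$. For a fixed model, it gives more precisely
$$\sqrt{n\delta}\int K_t\psi\to\frac{\sqrt b\,\psi^{(s)}(q)}{s!}\int z^sK(z)\,dz.$$
Part (a) and the normal limit now follow from Eq. (9), Lemma 3 and Slutsky's theorem.

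Finally, $\delta n^{-1}\sum_iK_t(L_i)^2$ has bounded mean, and $\hat q_n'\to q'$ in probability. Replacing $q'$ by $\hat q_n'$ in $n^{-1}\sum_i\xi_i^2$ therefore leaves its limit unchanged. This proves that $\hat\sigma_n^2$ is consistent. □

If $b=0$ and $\sigma>0$ in part (b), then $\hat q_n'\pm1.96\,\hat\sigma_n/\sqrt{n\delta}$ is an asymptotically valid 95% confidence interval.

**REMARK 2:** For large enough $C_1$, the rate in part (a) is minimax among all methods that use $n$ queries. This is the classical regression bound of Stone [23]. Take $F_i(x,\theta)=Z_i+\theta\zeta_i$ and $\theta_0=0$. Here $Z_i$ is standard normal, $\zeta_i=\pm1$, and
$$E[\zeta_i\mid Z_i=z]=\pm\delta^s\chi((z-q)/\delta)$$
for a smooth, compactly supported $\chi$ with $\chi(0)=1$. The two models have $q'=\pm\delta^s$, and $n$ entire maps have Kullback–Leibler divergence $O(n\delta^{2s+1})$. Thus an exploding derivative causes no loss in the rate.

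## 5. SELECTION OF $k$ AND $h_j$ FOR EXPECTATIONS

A fixed $k$ suffices for quantiles, because the kernel on the output dominates the error. To estimate $J(f)$ for a fixed $f$, we let $k$ grow. We also let the bandwidths grow geometrically along the probe, at the same speed as the weight $v$. With $T=\lceil(\log n)^2\rceil$, set
$$k=\Big\lceil\sqrt{\frac{\log n}{\log(2M)}}\,\Big\rceil,\qquad h_j=\frac{(2M)^{j-k-1}}{\sqrt d\,\log n}.$$
One replication is the sum of $W(f)$ and $\nabla f(X_i)\cdot\Delta_i$, where the latter is taken at step $i=T+k+1$ of a new run from $x_0$. Let $\hat J_n$ be the average of
$$N=\Big\lfloor \frac n{(k+1)(2T+k+1)}\Big\rfloor$$
independent replications. It uses at most $n$ queries and requires no knowledge of $C$ or $\rho$.

**THEOREM 2:** Let Assumptions 1–3 hold, and let $f\in\mathcal G$ satisfy $\|f\|\le1$ and $\mathrm{Lip}(f)\le1$. There are $c$ and $n_0$, depending only on $M$, $C$ and $\rho$, such that for $n\ge n_0$,
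$$\big(E[(\hat J_n-J(f))^2]\big)^{1/2}\le c\sqrt d\,(\log n)^5\,n^{-1/2}\exp\big\{\sqrt{\log(2M)\log n}\big\}.$$

**PROOF:** When $\log n\ge C$,
$$\prod_{j=1}^k(C\sqrt d\,h_j)\le(2M)^{-k(k+1)/2}\le n^{-1/2}.$$
Furthermore,
$$\Sigma=k(2M)^{k+1}\sqrt d\,\log n\le c\sqrt d\,(\log n)^{3/2}\exp\big\{\sqrt{\log(2M)\log n}\big\}.$$
Given the state after $T$ steps, the pathwise term has root mean square at most $(k+1)M^{k+1}\le c\Sigma$. Its mean therefore differs from the stationary value in Eq. (2) by at most $c\rho^T\Sigma$.

For large $n$, we have $\rho^{T/3}\le1/n$. By Lemma 2, one replication then has bias at most $cT(n^{-1/2}+\Sigma/n)$ and standard deviation at most $cT\Sigma$. Since $N^{-1/2}\le c(\log n)^{5/4}n^{-1/2}$, the result follows. □

## 6. LOWER BOUNDS

The exponential factor in Theorem 2 grows more slowly than any power of $n$, but faster than any power of $\log n$. We first show that it belongs to the problem itself. We then show how much is lost if the simulation cannot be perturbed.

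Both proofs use the standard testing argument [24]. Suppose that the target equals $\tau\varepsilon$ with $\tau=\pm1$, and that all other unknowns are drawn from a prior. If the two resulting laws of the data are within $1/2$ in total variation, then every estimator errs by at least $\varepsilon$ with probability at least $1/4$ on some model.

Both proofs also use the same modes, arranged in stages $m+1,m,\ldots,0$. Stage $m+1$ has one mode, the *top*, and stage 0 has one mode, the *bottom*. Each other stage has $8n^2$ *inner* modes. From a stage $j+1\ge1$, the chain *advances* with probability $\rho$ to a uniformly chosen mode of stage $j$. Otherwise it *resets* to the top. From the bottom it always resets.

The stationary probability $p$ of the top is at least $1-\rho$, and that of the bottom is $p\rho^{m+1}$. We take $x_0=(\text{top},0)$ and $\theta_0=0$. In both constructions, a reset draws the whole state from a fixed law, so Assumption 2 holds with $V\equiv1$ and $C=2$.

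### 6.1. Arbitrary Queries

**THEOREM 3:** Let $\rho\in(0,1)$, let $M>\pi/(2\rho)$ be an integer, and put
$$\kappa=\frac{\log(2\rho M/\pi)}{\sqrt{\log M}}.$$
There is $c>0$ with the following property. For all large $n$ and every randomized adaptive estimator $\hat J$ that uses $n$ queries, there are a model and a known $f\in\mathcal G$ such that
$$\Pr\big\{|\hat J-J(f)|\ge c\,n^{-1/2}\exp(\kappa\sqrt{\log n})\big\}\ge1/4.$$
The model has $d=1$ and finitely many modes, and it satisfies Assumptions 1–3 with constants $M$, $\rho$ and $C=2$. The function satisfies $\|f\|\le1$ and $\mathrm{Lip}(f)\le1$.

**PROOF:** *The model.* Let $a=1/(8\sqrt n)$, and let $m$ be the largest integer with $M^{-(m+1)(m+2)/2}\ge a$. Then $m\ge\sqrt{\log n/\log M}-3$. Put $a_j=M^{-j-1}$ for $1\le j\le m$, and choose $a_0\le1/M$ so that $a_0a_1\cdots a_m=a$.

Give each mode $e$ a sign $H(e)$. The bottom has sign 1 and the top has sign $\tau$. Under the prior, the inner signs are independent and uniform.

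Each map $F_i$ makes independent random choices for each current mode $e$. On a reset, it sets $y'=0$. On an advance to a mode $e'$ of stage $j$, it draws $U\in[0,2\pi)$ from the density
$$\frac{1+a_jH(e)H(e')\,r(M^ju)}{2\pi},\qquad r(u)=\operatorname{sign}(\cos u),\tag{10}$$
and sets
$$y'=\begin{cases}\Lambda\big(\theta-\pi/(2M^m)+U\big),&e\text{ is the top},\\ \Lambda(My+U),&\text{otherwise}.\end{cases}$$

Assumption 1 holds with $Y_i=M$. As a function on the circle, the density (10) has variation $2M^ja_j/\pi\le1/M$. Shifting it by $M|y-\bar y|$ therefore changes it by at most $|y-\bar y|$ in $L^1$. This verifies Assumption 3.

*The sensitivity.* For $0\le j\le m$, let $\phi_j(e,y)=H(e)\cos(M^jy)$ on stage $j$, and let $\phi_j=0$ elsewhere. Take $f=\phi_0$, which involves no unknown sign. For every positive integer $l$, we have $\cos(l\Lambda(z))=\cos(lz)$ and
$$\frac1{2\pi}\int_0^{2\pi}\cos(l(z+u))\,r(lu)\,du=\frac2\pi\cos(lz).$$
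Consequently,
$$P_\theta\phi_j=\frac{2\rho a_j}\pi\,\phi_{j+1}\quad(j<m),\qquad P_\theta\phi_m=\frac{2\rho a_m}\pi\,\tau\sin(M^m\theta)\,1_{\text{top}}.$$
By stationarity, $\nu_\theta f=\tau p\,(2\rho/\pi)^{m+1}a\sin(M^m\theta)$, whatever the inner signs are. Thus $J(f)=\tau\varepsilon$, where
$$\varepsilon=p\,\frac{2\rho}\pi\Big(\frac{2\rho M}\pi\Big)^ma\ge c\,n^{-1/2}\exp(\kappa\sqrt{\log n}).$$

*The information in the queries.* Fix the estimator's internal randomness. In answer to a query with index $i$ and mode $e$, we reveal $e'$ and, on an advance, $U$. This determines $F_i$ on that mode for all $y$ and $\theta$. We may therefore assume that no pair $(i,e)$ is queried twice.

Say that a *collision* occurs if the returned mode is an inner mode that has already appeared in a query or an answer. The probability of any collision is at most $n\cdot2n/(8n^2)=1/4$. We stop the experiment at the first collision, without revealing $U$.

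Given the past, the law of $e'$ does not depend on $\tau$. If $e'$ is a new inner mode, its sign is uniform and independent of the past and of the other signs. Then $U$ is uniform under either hypothesis. The only informative answer is therefore an advance from stage 1 to the bottom. In that case, $U$ has density $[1+a_0\mu_\tau r(u)]/(2\pi)$, where $\mu_\tau=E[H(e)\mid\text{past},\tau]$. We claim that
$$|\mu_+-\mu_-|\le2a_1\cdots a_m.\tag{11}$$

To see this, draw an edge for each revealed advance. Given the past and $\tau$, the posterior of the inner signs is proportional to the product over edges of $1+a_j\omega H(e)H(e')$, where $\omega=r(M^jU)=\pm1$ is observed. Every inner mode has at most one incoming edge, so the inner modes form a forest. If the queried mode is not a descendant of the top, its tree does not involve $\tau$, and $\mu_+=\mu_-$.

Otherwise, follow the unique directed path from the top to the queried mode. Condition on the signs of the path above stage $j$, and let $H'$ be the sign at stage $j+1$. The sign $H$ at stage $j$ then has law proportional to
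$$(1+a_j\omega H'H)(1+\lambda H).$$
Here $\lambda\in(-1,1)$ results from summing over the signs of its descendants. It depends neither on $\tau$ nor on the conditioned signs. The conditional mean of $H$ is
$$\frac{\lambda+a_j\omega H'}{1+\lambda a_j\omega H'}.$$
As an affine function of $H'\in\{-1,1\}$, it has a slope of absolute value
$$\frac{a_j(1-\lambda^2)}{1-\lambda^2a_j^2}\le a_j.$$
This is the known fact that external fields reduce influence on a tree [19]. Multiplying the slopes along the path proves Eq. (11).

Since $a_0\le1/2$, the conditional Kullback–Leibler divergence of one answer is at most the chi-square divergence
$$\frac{a_0^2(\mu_+-\mu_-)^2}{1-a_0^2\mu_-^2}\le\frac{16}3a^2.$$
By the chain rule, the stopped experiments have divergence at most $16na^2/3=1/12$. By Pinsker's inequality, they are within $1/4$ in total variation. Adding the collision probability shows that the full experiments are within $1/2$. □

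Under the conditions of Theorem 3, the minimax root mean square error thus equals $n^{-1/2}\exp(\kappa_n\sqrt{\log n})$, where
$$\frac{\log(2\rho M/\pi)}{\sqrt{\log M}}-o(1)\le\kappa_n\le\sqrt{\log(2M)}+o(1).$$
For fixed $\rho$, both limiting constants are $\sqrt{\log M}+O(1/\sqrt{\log M})$ as $M\to\infty$.

### 6.2. A Single Unperturbed Run

**THEOREM 4:** Let $M>1$, $\rho\in(0,1)$, $\alpha\in(0,1)$ and $s\ge2$, and put
$$\beta=\frac{\log(1/\rho)}{\log(M^2/\rho)}.$$
There are $c>0$ and $C_1$, depending only on these quantities, with the following property. For all large $n$ and every estimator $\tilde q'$ based on $(X_i,A_i,B_i)_{i\le n}$ from one run at $\theta_0$, there is a model such that
$$\Pr\big\{|\tilde q'-q'|\ge c\,n^{-\beta}(\log n)^{-1/2}\big\}\ge1/4.$$
The model has $d=2$ and finitely many modes, and it satisfies Assumptions 1–4 with constants $M$, $\rho$, $C=2$ and $C_1$.

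**PROOF:** *The model.* Let $m$ be the smallest integer with $n(\rho/M^2)^m\le1/100$. Then $m=O(\log n)$ and $\rho^m\ge cn^{-\beta}$.

Let $w$ be the continuous periodic function that rises from $-1$ to $1$ with slope $M-1$ and falls back with slope $-(M+1)$. Let $U$ be uniform over one period. For any $z$, the value $w(z+U)$ is uniform on $[-1,1]$. Moreover, $1+w'(z+U)=M\zeta$, where $\zeta=\pm1$ is independent of that value and has mean $1/M$.

The continuous state is $(y,L)$, and the output is its second coordinate. Each inner mode has a sign $H(e)$ and an offset $O(e)$. Under the prior, these are independent, the signs are uniform, and the offsets are centered normal with a large variance. At an inner mode, write $z=H(e)(y-O(e))$. With fresh $U$ and standard normal $Z,Z'$, an advance computes
$$z'=\begin{cases}\theta+Z,&\text{from the top},\\ z+w(z+U)+Z,&\text{from an inner mode}.\end{cases}$$
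The new continuous state is $(O(e')+H(e')z',Z')$ if $e'$ is inner, and $(0,\tau z')$ if $e'$ is the bottom. A reset gives $(0,Z')$.

Assumption 1 holds with $Y_i=M$. From an inner mode, $z'$ is distributed as $z$ plus independent uniform and standard normal noise. This gives Assumption 3.

*The sensitivity.* Let $\Xi$ be the sum of $m+1$ standard normal and $m$ uniform $[-1,1]$ variables, all independent. Let $\varphi_\Xi$ be its density, and let $\varphi$ be the standard normal density. In steady state, the output is distributed as $\tau(\theta+\Xi)$ at the bottom and is standard normal elsewhere. With $p_0=p\rho^{m+1}$, symmetry of $\Xi$ gives
$$g_0=(1-p_0)\varphi+p_0\varphi_\Xi,\qquad g_1=\tau p_0\varphi_\Xi.$$
The derivatives of these functions are bounded uniformly in $m$, and $q$ tends to the standard normal $\alpha$-quantile. The density of the next output, given the state, is at most 1. Hence Assumption 4 holds with a fixed $C_1$.

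The uniform part of $\Xi$ lies in $[-\sqrt m,\sqrt m]$ with probability at least $2/3$, so $\varphi_\Xi(q)\ge c/\sqrt m$. Therefore $q'=\tau\varepsilon$ with $\varepsilon\ge c\rho^m/\sqrt m$.

*The information in the run.* With probability at least $15/16$, no inner mode is visited twice. On this event, each observed $y$ at an inner mode contains its own independent offset. By taking the variance of the offsets large enough, we can replace these coordinates by the offsets alone, at a total variation cost of at most $1/16$. Thus, at a cost of $1/8$ under each hypothesis, we may discard the coordinates $y$ and give each visit to an inner mode an independent sign.

What remains are the modes, the outputs, and the signs of the nonzero entries of $A_i$ and $B_i$. Given the modes, the outputs are independent of these signs. Their law does not depend on $\tau$, because $\Xi$ is symmetric.

Along a descent from the top through $e_m,\ldots,e_1$ to the bottom, the observed signs are
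$$H(e_m),\quad H(e_m)H(e_{m-1})\zeta_m,\quad\ldots,\quad H(e_2)H(e_1)\zeta_2,\quad H(e_1)\tau\zeta_1.$$
The first $m$ are independent, uniform, and independent of the $\zeta_j$. The product of all $m+1$ is $\tau\zeta_1\cdots\zeta_m$, which has mean $\tau M^{-m}$. Hence a complete descent supplies one informative sign, and an incomplete descent supplies none.

The expected number of complete descents is at most $n\rho^m$. For large $n$, the Kullback–Leibler divergence is therefore at most
$$n\rho^m\,\frac{4M^{-2m}}{1-M^{-2m}}\le0.08.$$
By Pinsker's inequality, the original laws are within $0.2+2/8<1/2$ in total variation. □

Note that $\beta<2/5$ as soon as $M>\rho^{-3/4}$. Theorem 1(a) holds uniformly over the same models. The ability to restart from perturbed states therefore changes the exponent of the minimax rate.

## 7. CONCLUSIONS

For geometrically mixing simulations with Lipschitz steps and a transition law that is Lipschitz in total variation, steady-state sensitivity analysis does not need a stable pathwise derivative. With perturbed restarts, quantile sensitivities of regular outputs can be estimated at the rate for independent data. Sensitivities of expectations of bounded, Lipschitz, differentiable costs can be estimated at the rate $n^{-1/2}\exp\{O(\sqrt{\log n})\}$, and a factor of this form is necessary when $M$ is large enough.

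These results concern rates. The constants may be large, and we have not tested the estimators numerically. The lower bounds use models whose number of modes grows with $n$, so they do not exclude faster convergence for a fixed model. They also do not apply to methods that know the input densities. The exact constant in the exponent for a fixed $M$ remains open.

## APPENDIX

**PROOF OF LEMMA 1:** Assume $\|f\|\le1$. We first show that, for $t\ge2$ and $\theta,\eta\in\Theta$,
$$|\nu(P_\theta-P)P_\eta^tf|\le c\rho^{t/3}|\theta-\theta_0|.\tag{12}$$

Let $g=P_\eta^{t-1}f-\nu_\eta f$. Then $\mathrm{Lip}(g)\le C$ and $|g|\le C\rho^{t-1}V$. Put $\varepsilon=\rho^{t/3}$, and write $g=g_a+g_b$, where $g_a=\max(-\varepsilon,\min(g,\varepsilon))$. The function $g_b$ has Lipschitz constant at most $C$ and vanishes where $|g|\le\varepsilon$.

Draw $X_0$ from $\nu$, and set $X=F_1(X_0,\theta)$ and $\bar X=F_1(X_0,\theta_0)$. The left side of Eq. (12) equals $|E[P_\eta g(X)-P_\eta g(\bar X)]|$. By Assumption 3, $g_a$ contributes at most $CM\varepsilon|\theta-\theta_0|$.

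Let $\Omega$ be the event that $|g|>\varepsilon$ at $F_2(X,\eta)$ or at $F_2(\bar X,\eta)$. Markov's inequality and Assumption 2 give $\Pr(\Omega)\le2C^4\rho^{t-1}/\varepsilon$. Thus $g_b$ contributes at most
$$C|\theta-\theta_0|\,E[Y_1Y_21_\Omega]\le CM^2|\theta-\theta_0|\Pr(\Omega)^{1/2}\le c\rho^{t/3}|\theta-\theta_0|.$$
This proves Eq. (12).

Taking $\eta=\theta_0$, dividing by $|\theta-\theta_0|$ and letting $\theta\to\theta_0$ gives the bound on $\Gamma(P^tf)$. Taking $\eta=\theta$ and using $\nu P=\nu$, we see that Eq. (12) bounds $|\nu P_\theta^{t+1}f-\nu P_\theta^tf|$. Summing over $t\ge m\ge2$ yields
$$|\nu_\theta f-\nu P_\theta^mf|\le c\rho^{m/3}|\theta-\theta_0|.$$

The $m$-step path from $X_0$ is almost surely differentiable at $\theta_0$. Its Lipschitz constant in $\theta$ is at most $mY_1\cdots Y_m$, which is integrable. By dominated convergence and Eq. (2), $\nu P_\theta^mf$ has derivative $\sum_{t<m}\Gamma(P^tf)$ at $\theta_0$. Every limit point of the difference quotient of $\nu_\theta f$ is therefore within $c\rho^{m/3}$ of this sum. Letting $m\to\infty$ completes the proof. □

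**PROOF OF LEMMA 3:** The pair $(L_i,D_i)$ is a function of $X_{i-k-1},F_{i-k},\ldots,F_i$. By the Markov property and Assumption 2, these pairs are absolutely regular, with coefficients $\beta(m)\le c\rho^m$. We use two standard facts about such sequences.

- Davydov's inequality [25]: variables $\xi,\xi'$ at distance $m$ satisfy $|\mathrm{Cov}(\xi,\xi')|\le c\,\beta(m)^{1/2}(E\xi^4\,E\xi'^4)^{1/4}$.
- The blocking lemma [26]: the joint law of $N$ blocks, with consecutive blocks at distance at least $m$, is within $N\beta(m)$ of the product of their laws in total variation.

Assumptions 1 and 4 give
$$|\xi_i|\le c\,\delta^{-1/2}\,1\{|L_i-t|\le\delta\}\,Y_{i-k}\cdots Y_i.$$
To bound moments, condition successively from the latest step backward. By Assumption 4, a step carrying an indicator contributes at most $c\delta$. Each of the boundedly many other steps carrying a power of $Y$ contributes at most a constant. Hence, for large $n$,
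$$E|\xi_i|\le c\sqrt\delta,\qquad E\xi_i^2\le c,\qquad E\xi_i^4\le c/\delta,\qquad E|\xi_i\xi_{i+m}|\le c\delta\quad(m\ge1).$$
Together with Davydov's inequality, this gives
$$\sum_{m\ge1}|\mathrm{Cov}(\xi_i,\xi_{i+m})|\le c\sum_{m\ge1}\min\{\delta,\rho^{m/2}\delta^{-1/2}\}\le c\,\delta\log(1/\delta).\tag{13}$$
Thus $\mathrm{Var}(\sum_i\xi_i)\le cn$.

The same argument, with $D_i-q'$ replaced by 1, shows that $n^{-1}\sum_iK_t(L_i)$ has variance at most $c/(n\delta)$. Its mean is within $c(\delta+T/\sqrt n)$ of $g_0(q)$. This proves part (a).

For part (b), continuity of $\gamma$ gives
$$E\xi_i^2=\int K(z)^2\gamma(t+\delta z)\,dz\to\sigma_0^2.$$
By Eq. (13), the sum of the $\xi_i$ over any index set $I$ has variance $|I|(\sigma_0^2+o(1))$, uniformly in $I$.

Divide $1,\ldots,n$ into blocks of length $T^2$ separated by gaps of length $T$. The gaps and the final incomplete block contain $o(n)$ indices, so their centered sum is $o_p(\sqrt n)$. The full blocks may be taken to be independent, at a total variation cost of $cn\rho^T\to0$. After centering and dividing by $\sqrt n$, their variances add up to $\sigma_0^2+o(1)$. Their fourth moments add up to at most
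$$\frac n{T^2}\cdot\frac{cT^8}{n^2\delta}=\frac{cT^6}{n\delta}\to0.$$
Lyapunov's theorem gives the normal limit. If $\sigma_0=0$, the variance bound alone suffices.

Finally, split the indices into their $T$ residue classes modulo $T$. Within each class, the variables may be taken to be independent, at a total cost of $cn\rho^T$ over all classes. The average of $\xi_i^2$ over one class then has variance at most $cT/(n\delta)$. Since $T^2/(n\delta)\to0$, Chebyshev's inequality and a union bound show that $n^{-1}\sum_i\xi_i^2\to\sigma_0^2$ in probability. □
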